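# Robust Critical Node Selection: The Optimal Trade-off Between Budget and Ratio for Fixed-Parameter Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust critical node selection problem (RCNP), at most $K$ nodes of an undirected $n$-node graph are deleted so as to minimize the worst-case weight of the pairs that stay connected. We allow any compact set of non-negative scenarios given by a linear optimization oracle, and ask which ratios can be guaranteed in time $f(K)n^{O(1)}$ if $\alpha K$ nodes may be deleted. For $\beta>1$, write $\beta/(\beta-1)=r+\eta$ with $r$ an integer and $0<\eta\le1$, and let
$$\alpha^*(\beta)=r+\frac12+\frac{1}{2\lfloor 1/\eta\rfloor}.$$
For every $\varepsilon>0$, we give a randomized algorithm that deletes at most $\alpha^*(\beta)K$ nodes and is within a factor $\beta+\varepsilon$ of the best solution with $K$ nodes. For every constant $\alpha<\alpha^*(\beta)$, the ratio $\beta$ requires $n^{\Omega(K)}$ oracle calls. Under the randomized Gap Exponential Time Hypothesis, the same threshold holds for explicitly listed scenarios. In particular, a constant ratio is possible exactly when $\alpha>3/2$. For centrally symmetric sets of non-negative scenarios, such as ellipsoids, $2K$ nodes suffice for the ratio $1+\varepsilon$.

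**Keywords** Robust Optimization, Critical Nodes, Parameterized Approximation, Oracle Complexity.

## 1 Introduction

Let $G(V,E)$ be an undirected graph with a non-negative weight on every pair of nodes. The critical node selection problem (CNP) asks for at most $K$ nodes whose removal minimizes the weight of the pairs that are still joined by a path. It models attacks on infrastructure networks and the allocation of scarce vaccines (Arulselvan et al., 2009).

For unit weights, Addis et al. (2013) solved the CNP in polynomial time on graphs of bounded treewidth. Hermelin et al. (2016) showed that it is W[1]-hard in the parameter $K$, and Knop et al. (2025) gave an approximation scheme parameterized by treewidth. On general graphs, region growing (Garg et al., 1996) gives polynomial-time guarantees at the price of a logarithmic factor in the budget; see Ventresca and Aleman (2014). Deciding whether the weighted optimum is zero is the node multicut problem. Marx and Razgon (2014) and Bousquet et al. (2018) showed that multicut can be solved in time $f(K)n^{O(1)}$, and Chu et al. (2026) improved the dependence on $K$.

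Uncertain weights were considered by Fan and Pardalos (2010). Naoum-Sawaya and Buchheim (2016) introduced a much more general model, which assumes only non-negative scenarios and a linear optimization oracle for the uncertainty set. They solved it by Benders decomposition for small budgets and observed that the type of uncertainty had little influence on the running time. This raises the question of what can be guaranteed for small budgets under these two assumptions alone, without enumerating all $n^K$ solutions. We are not aware of an earlier algorithm that achieves, in this setting, a constant ratio with a constant factor in the budget.

In this article, we answer the question for the min-max objective and all constant factors, up to an arbitrarily small $\varepsilon$ in the ratio. The answer is the step function $\alpha^*$ of the abstract. Table 1 lists some of its values.

Table 1: Smallest budget factor for which every ratio above $\beta$ is attainable.

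| $\beta$ | 4/3 | 3/2 | 5/3 | 7/4 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $\alpha^*(\beta)$ | 4 | 3 | 11/4 | 8/3 | 2 | 7/4 | 5/3 | $\to 3/2$ |

The algorithm does not try to locate an optimal solution. It looks for several disjoint locations that the oracle cannot rule out, arranged in a consistent order. We call such a family a *ladder*. Cuts placed between these locations then leave only pairs that are paid for by many of them. The best placement is governed by Turán's theorem, which explains both the steps of $\alpha^*$ and the matching lower bound.

Several tools come from earlier work. Chains of minimum separators are used by Marx et al. (2013) and Kim et al. (2024). Reducing to components attached to two terminals is part of both multicut algorithms cited above. Feige and Mahdian (2006) guess the sides of sampled nodes, and Abbasi et al. (2023) sample according to a worst-case weight vector in clustering. Hiding a random solution from an oracle is a standard lower bound technique (Svitkina and Fleischer, 2011). To our knowledge, the ladder, its rounding, and the matching construction are new.

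**Contribution of this paper.** For non-negative scenarios, we prove (a) a randomized fixed-parameter algorithm attaining $\alpha^*$ on all graphs and all uncertainty sets, (b) an unconditional oracle lower bound at the same threshold, (c) the same threshold for explicit scenario lists under randomized Gap-ETH, and (d) the ratio $1+\varepsilon$ with $2K$ nodes for centrally symmetric sets. The results are theoretical: our running time is doubly exponential in $K$.

**Outline of this paper.** Section 2 defines the problem. Section 3 develops the algorithm, and Section 4 proves the lower bounds. Section 5 concludes.

## 2 Problem Formulation

Let $n=|V|$ and let $\Pi$ be the set of unordered pairs of distinct nodes. For $S\subseteq V$, let $\operatorname{conn}(S)$ be the set of pairs that lie in a common component of $G-S$. The uncertainty set $\mathcal U\subseteq\mathbb R_{\ge0}^\Pi$ is non-empty and compact. Its oracle returns a maximizer over $\mathcal U$ of any given linear function. Oracle calls and arithmetic operations on weights have unit cost. For $Z\subseteq\Pi$ we write
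$$w(Z)=\sum_{p\in Z}w_p,\qquad c(Z)=\max_{w\in\mathcal U}w(Z).$$
The problem is
$$\text{[RCNP]:}\qquad \mathrm{OPT}=\min_{|S|\le K}\ c(\operatorname{conn}(S)).$$

An *$(\alpha,\beta)$-approximation* is an algorithm that returns, with probability at least $2/3$, a set $S$ with
$$|S|\le\alpha K\qquad\text{and}\qquad c(\operatorname{conn}(S))\le\beta\,\mathrm{OPT}.$$
For $\beta>1$, we define the positive integers $r,q$ and the threshold $\alpha^*=\alpha^*(\beta)$ by
$$\frac{\beta}{\beta-1}=r+\eta,\quad 0<\eta\le1,\qquad q=\lfloor1/\eta\rfloor,\qquad \alpha^*=r+\frac{q+1}{2q}.\tag{1}$$

Naoum-Sawaya and Buchheim (2016) introduce the problem in this min-max form, but their integer program maximizes the worst-case weight of the *disconnected* pairs. The two forms have the same optimal solutions if all scenarios have the same total weight. Our ratios refer to the min-max form. Remark 1 gives the consequence for the other form.

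## 3 The Algorithm

Fix an optimal solution $S^*$. The algorithm branches on partial information about $S^*$.

A *state* $\sigma=(D,X,\sim)$ consists of a set $D$ of deleted nodes, a set $X\subseteq V\setminus D$ of *probes*, and an equivalence relation on $X$. Its *cells* are the components of $G-(D\cup X)$. A class of $\sim$ is a *label* of a cell $H$ if it has a neighbor in $H$. A cell with at least two labels is *active*.

For a class $a$, an *$a$-crossing* of $H$ is a path in $H$, possibly a single node, from a neighbor of $a$ to a neighbor of another class. Let $\kappa(H)$ be the largest number of node-disjoint $a$-crossings, maximized over $a$. It is positive for active cells and zero for all others. Define
$$\kappa(\sigma)=\sum_H\kappa(H),\qquad \psi(\sigma)=\kappa(\sigma)+\text{number of active cells}.$$

A state is *admissible* if no edge joins inequivalent probes and $|D|+\kappa(\sigma)\le K$. In this case $\psi(\sigma)\le2K$. We will often use the following observation.

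**(O)** In an admissible state, every path in $G-D$ from a class $a$ to another class contains an $a$-crossing of an active cell.

To see this, take the nodes between the first probe outside $a$ and the probe preceding it on the path.

A state is *correct* if $D\subseteq S^*$, $X\cap S^*=\emptyset$, and two probes are equivalent exactly when they are connected in $G-S^*$. Correct states are admissible, since every crossing meets $S^*\setminus D$.

If $\sigma$ is correct and $Y\cap S^*=\emptyset$, let $\sigma[Y]$ be the correct state with the same $D$ and with probes $X\cup Y$. Classes keep their names when they are enlarged. We call $Y\subseteq V\setminus D$ *productive* for $\sigma$ if $Y$ meets $S^*$ or $\psi(\sigma[Y])>\psi(\sigma)$.

**Lemma 1** *Let $\sigma$ be correct and $Y\cap S^*=\emptyset$. Then $\psi(\sigma[Y])\ge\psi(\sigma)$. If equality holds, then every active cell $H$ of $\sigma$ contains exactly one active cell $H'$ of $\sigma[Y]$, we have $\kappa(H')=\kappa(H)$, and $\sigma[Y]$ has no other active cells.*

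**Proof** Take $\kappa(H)$ disjoint $a$-crossings of $H$ and extend each by a probe at both ends. By (O), each contains an $a$-crossing of a cell of $\sigma[Y]$. Hence the values $\kappa$ of the new cells inside $H$ sum to at least $\kappa(H)$. If $H$ is active, then so is at least one of them. Summing over $H$ gives both claims. $\square$

### 3.1 Safe Pairs

Let $G_\sigma$ arise from $G-D$ by removing all active cells and adding an edge between any two equivalent probes. Let $Z(\sigma)$ be the set of pairs that are connected in $G_\sigma$. We call these pairs *safe*. Cutting a safe pair reveals new information about $S^*$.

**Lemma 2** *If $\sigma$ is correct, every pair $\{s,t\}\in Z(\sigma)\setminus\operatorname{conn}(S^*)$ is productive.*

**Proof** We may assume $s,t\notin S^*$, so $s$ and $t$ are inequivalent in $\sigma'=\sigma[\{s,t\}]$. An $s$–$t$ path in $G_\sigma$ therefore contains two inequivalent probes of $\sigma'$ with no probe between them. They are not adjacent in $G_\sigma$. The nodes between them lie in an active cell of $\sigma'$, which is contained in an inactive cell of $\sigma$. By Lemma 1, $\psi(\sigma')>\psi(\sigma)$. $\square$

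### 3.2 Chains of Cuts

Consider an active cell $H$ of an admissible state. Let $k=\kappa(H)$, and fix a class $a$ with disjoint $a$-crossings $P_1,\dots,P_k$. A *cut* is a set of $k$ nodes of $H$ that meets all $a$-crossings. Cuts exist by Menger's theorem, and each has exactly one node on every $P_l$. We write $C\prec C'$ if on every $P_l$ the node of $C$ strictly precedes the node of $C'$.

A node of $H\setminus C$ is *before* $C$ if a path in $H-C$ joins it to a neighbor of $a$. Otherwise it is *after* $C$. The probes in $a$ count as before $C$, and all other probes as after $C$. On each $P_l$, these terms agree with the order of the path. Moreover:

**(S1)** No edge with an end in $H$ joins a node before $C$ to a node after $C$.

**(S2)** If $C\prec C'$, every node in or before $C$ is before $C'$.

Property (S1) follows from the definitions. For (S2), the nodes of $C$ are reached along the paths $P_l$ without meeting $C'$. A path in $H-C$ starting at a neighbor of $a$ cannot meet $C'$ either, since it could be continued along some $P_l$ to give an $a$-crossing that avoids $C$.

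We fix a *chain* $C_1\prec\dots\prec C_m$ into which no further cut can be inserted. It is found in polynomial time, since the search for a cut in a given position is a minimum cut computation with some nodes forbidden. Set $C_0=C_{m+1}=\emptyset$, and regard all of $H$ as after $C_0$ and before $C_{m+1}$.

A *window* is an interval $[i,j]$ with integers $0\le i<j\le m+1$. Its *interior* is the set of nodes of $H$ after $C_i$ and before $C_j$. Two windows are *non-overlapping* if they share at most an endpoint. By (S2), their interiors are then disjoint.

**Lemma 3** *Let $\sigma$ be correct, and let $H$, $a$, and the chain be as above.*

*(i) Let $0\le i\le m$. If in $G-S^*$ all nodes of $C_i$ and no node of $C_{i+1}$ are connected to $a$, then $C_i\cup C_{i+1}$ is productive.*

*(ii) Suppose that $H$ has exactly two labels $a,b$. Call $C_i$ early if all its nodes are connected to $a$ in $G-S^*$, and late if all are connected to $b$. If $C_i$ is neither early nor late, it is productive.*

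*(iii) If $H$ has at least three labels, an index $i$ for which $C_i\cup C_{i+1}$ is productive can be computed from $\sigma$ in polynomial time.*

**Proof** (i) Suppose not. By Lemma 1, $H$ contains a single active cell $H'$ of $\sigma[C_i\cup C_{i+1}]$, and $\kappa(H')=k$. Apply (O) to the part of $P_1$ from $C_i$ to $C_{i+1}$, extended by a probe if $i=0$ or $i=m$. This shows that $H'$ meets the interior of $[i,i+1]$, and by (S1) it lies in this interior.

By Menger's theorem, a set $C\subseteq H'$ of at most $k$ nodes meets all $a$-crossings of $H'$. By (O), it meets all $a$-crossings of $H$. Hence $C$ is a cut that can be inserted into the chain, a contradiction.

(ii) We may assume $C_i\cap S^*=\emptyset$. In $\sigma[C_i]$, some node of $C_i$ lies outside $a$. Applying (O) along its path $P_l$ gives an active cell before $C_i$. Some node of $C_i$ also lies outside $b$, which gives an active cell after $C_i$. Now Lemma 1 applies.

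(iii) Let $i\in\{0,\dots,m\}$ be largest such that some path in $H$, lying entirely after $C_i$, joins neighbors of two distinct classes other than $a$. The index $0$ qualifies because $H$ is connected. Suppose that $Y=C_i\cup C_{i+1}$ is not productive, and let $H'$ be the only active cell of $\sigma[Y]$ in $H$.

By (O), $H'$ meets the path just mentioned, so it lies after $C_i$. All nodes of $C_i$ therefore belong to $a$, since otherwise there would be an active cell before $C_i$. By (i), some node of $C_{i+1}$ belongs to $a$, so in particular $i<m$. Following its path $P_l$ to the end shows that $H'$ lies after $C_{i+1}$. As before, all nodes of $C_{i+1}$ then belong to $a$.

Let $b\ne a$ be any label of $H$ in $\sigma$. Take a path that starts at a probe of $\sigma$ in $b$, runs through $H$, and stops at its first node in $C_{i+1}$. Its inner nodes lie after $C_{i+1}$ and so are not probes. By (O), they form a non-empty subpath of $H'$. Thus $H'$ is adjacent to each of the original labels other than $a$. As $H'$ is connected and lies after $C_{i+1}$, this contradicts the choice of $i$. $\square$

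### 3.3 Finding a Ladder

Fix $\delta>0$, an integer $M\ge2$, and a number $z\ge0$, which is a guess for $\mathrm{OPT}$. Let $\sigma$ be an admissible state whose active cells $H_1,\dots,H_d$ have two labels each. Note that $d\le K$.

A *box* $B$ consists of one window in each active cell. We write $\operatorname{int}(B)$ for the union of their interiors. The state $\sigma_B$ is obtained as follows: for each window $[i,j]$, add $C_i$ to the label $a$ of its cell and $C_j$ to the other label. Let $Y_B$ be the set of added probes, so that $|Y_B|\le2K$.

By (S1), a new cell before $C_i$ or after $C_j$ has at most one label. Hence
$$\text{all active cells of }\sigma_B\text{ lie in }\operatorname{int}(B).\tag{2}$$

The box is *accepted* if $c(Z(\sigma_B))\le(1+\delta)z$. A *ladder* of length $M$ consists of such a state $\sigma$ and accepted boxes $B_1,\dots,B_M$ such that, in each active cell, their windows

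- are pairwise non-overlapping,
- are contained in $[1,m]$, and
- appear along the chain in the order $1,\dots,M$ or in the reverse order.

Let $F=(M+2)^{2^K}$. The procedure below searches for a ladder and collects a list $\mathcal L$ of node sets. Its argument is a sequence of windows for $H_1,\dots,H_h$, and the first call uses the empty sequence.

**Search$(I_1,\dots,I_h)$**

1. If $h=d$, call the oracle on the incidence vector of $Z(\sigma_B)$, where $B=(I_1,\dots,I_d)$. If $B$ is accepted, return success. Otherwise let $w$ be the returned scenario, draw a pair $\{s,t\}\in Z(\sigma_B)$ with probability proportional to $w$, add $Y_B\cup\{s,t\}$ to $\mathcal L$, and return failure.
2. If $h<d$, let $\mathcal W$ contain only the window $[0,m+1]$ of $H_{h+1}$.
3. Remove from $\mathcal W$ each $I$ for which Search$(I_1,\dots,I_h,I)$ fails. If $|\mathcal W|\ge F$, return success. If $\mathcal W=\emptyset$, return failure.
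4. Process each $[i,j]\in\mathcal W$ once. If $j=i+1$, remove it and add $C_i\cup C_j$ to $\mathcal L$. Otherwise replace it by $[i,l]$ and $[l,j]$, where $l=\lfloor(i+j)/2\rfloor$, and add $C_l$ to $\mathcal L$. Then go to Step 3.

The windows in $\mathcal W$ are pairwise non-overlapping, and there are always fewer than $2F$ of them. Each call executes Step 3 only $O(\log n)$ times. The number of calls and the length of $\mathcal L$ are therefore at most $(O(F\log n))^K$.

**Lemma 4** *If the first call succeeds, a ladder of length $M$ can be extracted from the accepted boxes. If it fails, $\sigma$ is correct, and $z\ge\mathrm{OPT}$, then $\mathcal L$ contains a productive set with probability at least $\delta/(1+\delta)$.*

**Proof** *Case of success.* Every successful sequence of length $h<d$ has $F$ successful extensions by pairwise non-overlapping windows. We start with $F$ copies of the empty sequence and extend all of them, one cell at a time.

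In a given cell, consider the windows still available to the sequences not yet extended. Choose one with the smallest right end $j$, extend its sequence by it, and discard all windows with left end below $j$. Every discarded window of a waiting sequence contains $[j-1,j]$, so each such sequence loses at most one window. Hence all $F$ sequences can be extended.

We obtain $F$ accepted boxes whose windows are pairwise non-overlapping in every cell. Any sequence of $\ell^2$ distinct numbers has a monotone subsequence of length $\ell$ (Erdős and Szekeres, 1935). Applying this once per cell leaves $M+2$ boxes that are monotone in every cell. Dropping the first and the last gives a ladder.

*Case of failure.* Call a window $[i,j]$ *true* if $C_i$ is early and $C_j$ is late. The initial window of every cell is true. We claim that whenever a call with true windows fails, either Step 4 adds a productive set, or a box of true windows is rejected.

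For $h=d$ this is clear. For $h<d$ we use downward induction and follow a true window in $\mathcal W$. If it is removed in Step 3, the induction hypothesis applies. If it is removed in Step 4, Lemma 3(i) applies. If it is split, then either $C_l$ is productive by Lemma 3(ii), or one of the halves is true. Since $\mathcal W$ ends up empty, the claim follows.

The random draws do not affect the course of the search. Suppose that a box $B$ of true windows is rejected. Then $\sigma_B=\sigma[Y_B]$ is correct, and
$$w(Z(\sigma_B))>(1+\delta)z\ge(1+\delta)\,w(\operatorname{conn}(S^*)).$$
The drawn pair thus lies outside $\operatorname{conn}(S^*)$ with probability at least $\delta/(1+\delta)$. In that event it is productive for $\sigma_B$ by Lemma 2. By Lemma 1, $Y_B\cup\{s,t\}$ is then productive for $\sigma$. $\square$

**Lemma 5** *There is a randomized algorithm with running time $f(K,M,\delta)n^{O(1)}$ that returns either a ladder of length $M$ or nothing. If $z\ge\mathrm{OPT}$, it returns a ladder with probability at least $2/3$.*

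**Proof** We build a tree of admissible states whose root has $D=X=\emptyset$. If a state has a cell with at least three labels, let $\mathcal L$ consist of the set computed in Lemma 3(iii). Otherwise run the search, and stop if it succeeds.

For each $Y\in\mathcal L$, create the following children and keep the admissible ones:

- for each $v\in Y$, the state with deleted set $D\cup\{v\}$ and no probes;
- each state $(D,X\cup Y,\sim')$ in which $\sim'$ restricts to $\sim$ on $X$ and $\psi$ is larger than before.

The pair $(|D|,\psi)$ increases lexicographically along a branch, so a branch has at most $\Delta=(K+1)(2K+1)$ states. As $|Y|\le2K+2$, every state has $O(K^2)$ probes. The tree therefore has at most $f_0(K,M)(\ln n)^{K\Delta}$ states for some function $f_0$. Since $(\ln n)^x\le x^xn$ for $x>0$, the running time has the required form.

Let $z\ge\mathrm{OPT}$. The root is correct, and a productive set gives a correct state a correct child. At each correct state, we thus find a ladder or a correct child with probability at least $\delta/(1+\delta)$. A ladder is found with probability at least $(\delta/(1+\delta))^\Delta$, and independent repetitions raise this to $2/3$. $\square$

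### 3.4 Rounding a Ladder

**Lemma 6** *Let $r,q,\alpha^*$ be as in (1) and let $M=rq+1$. From a ladder of length $M$, one can compute in time $q^{2K}n^{O(1)}$ a set $S$ with $|S|\le\alpha^*K$ such that every pair in $\operatorname{conn}(S)$ belongs to $Z(\sigma_{B_p})$ for at least $M-q$ indices $p$.*

**Proof** In each active cell, call one label the *tail* and the other the *head*, so that the windows of $B_1,\dots,B_M$ follow each other from tail to head. Let $E_p$ be the cut that bounds the $p$-th window on its head side. By (S2), the interior of this window lies on the tail side of $E_{p'}$ if $p\le p'$, and on the head side otherwise.

Give each class $a$ an offset $\varphi(a)\in\{1,\dots,q\}$. In a cell with tail $a$ and head $b$, select the $r$ cuts
$$E_{\varphi(a)},\ E_{\varphi(a)+q},\ \dots,\ E_{\varphi(a)+(r-1)q}.$$
If $\varphi(a)\le\varphi(b)$, select $E_M$ as well. Let $S$ be the union of $D$ and all selected cuts.

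For independent uniform offsets, the additional cut is selected with probability $(q+1)/(2q)$. The expected size of $S$ is then $|D|+\alpha^*\kappa(\sigma)\le\alpha^*K$. At most $2K$ classes are labels of active cells, so suitable offsets can be found by enumeration.

The selected cuts of a cell divide the indices $1,\dots,M$ into consecutive blocks, the last of which may be empty. Exactly $q+1-\varphi(a)$ indices lie beyond the $r$-th selected cut. Consequently:

- every block has at most $q$ indices;
- the first block consists of the first $\varphi(a)$ indices;
- the last block is contained in the last $q-\varphi(b)$ indices.

By (S1), a path in the cell that avoids $S$ meets window interiors from only one block. This is the first block if the path is adjacent to the tail, and the last block if it is adjacent to the head.

Now let $Q$ be an $s$–$t$ path in $G-S$.

*Case $Q\cap X=\emptyset$.* The path lies in one cell of $\sigma$, so it meets $\operatorname{int}(B_p)$ for at most $q$ indices. For all other indices, (2) gives $\{s,t\}\in Z(\sigma_{B_p})$.

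*Case $Q\cap X\ne\emptyset$.* The set $S$ contains a cut of every active cell. By (O), all probes on $Q$ thus belong to a single class $a$. Consider the part of $Q$ preceding its first probe and the part following its last probe. Each is empty, or lies in one cell and is adjacent to $a$. These parts can meet $\operatorname{int}(B_p)$ only if $p$ is among the first $\varphi(a)$ or the last $q-\varphi(a)$ indices. For each of the other $M-q$ indices, both parts lie in $G_{\sigma_{B_p}}$ by (2). In this graph, the first and the last probe are equal or adjacent. Hence $\{s,t\}\in Z(\sigma_{B_p})$. $\square$

### 3.5 Complete Algorithm

**Theorem 1** *For all $\beta>1$ and $\varepsilon>0$, [RCNP] has an $(\alpha^*(\beta),\beta+\varepsilon)$-approximation with running time $f(K,\beta,\varepsilon)n^{O(1)}$. It calls the oracle only on binary vectors.*

**Proof** Choose $\delta>0$ with $\beta(1+\delta)^2\le\beta+\varepsilon$, and let $M=rq+1$. If $\mathrm{OPT}>0$, a pair $p\in\operatorname{conn}(S^*)$ maximizing $c(\{p\})$ satisfies $c(\{p\})\le\mathrm{OPT}\le|\Pi|\,c(\{p\})$. Hence one of the numbers
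$$0\quad\text{and}\quad(1+\delta)^jc(\{p\}),\qquad p\in\Pi,\quad 0\le j\le\lceil\log_{1+\delta}|\Pi|\rceil,$$
is a value $z$ with $\mathrm{OPT}\le z\le(1+\delta)\mathrm{OPT}$.

We apply Lemmas 5 and 6 to each of these numbers and return the best set found. All sets found have at most $\alpha^*K$ nodes. With probability at least $2/3$, the value $z$ yields a set $S$ such that every $w\in\mathcal U$ satisfies
$$(M-q)\,w(\operatorname{conn}(S))\le\sum_{p=1}^Mw(Z(\sigma_{B_p}))\le M(1+\delta)^2\,\mathrm{OPT}.$$
Finally, $M/q=r+1/q\ge\beta/(\beta-1)$, which is equivalent to $M/(M-q)\le\beta$. $\square$

The same ladder gives more when all scenarios are dominated by a multiple of a nominal one.

**Theorem 2** *Suppose that a number $\lambda$ is given such that some $w_0\in\operatorname{conv}(\mathcal U)$ satisfies $w\le\lambda w_0$ for all $w\in\mathcal U$. Then for every $\varepsilon>0$, [RCNP] has a $(2,1+\varepsilon)$-approximation with running time $f(K,\lambda,\varepsilon)n^{O(1)}$.*

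**Proof** Guess $z$ as above and compute a ladder of length $M\ge2+\lambda/\delta$. Let $S_p=D\cup Y_{B_p}$, so that $|S_p|\le2K$. By (S1), a path in $G-S_p$ either lies in $\operatorname{int}(B_p)$ or avoids it. Hence
$$\operatorname{conn}(S_p)\subseteq Z(\sigma_{B_p})\cup N_p,$$
where $N_p$ is the set of pairs joined by a path inside $\operatorname{int}(B_p)$.

The interiors of the boxes are disjoint. By (2), the sets $N_2,\dots,N_M$ are therefore disjoint subsets of $Z(\sigma_{B_1})$. Some $p$ thus satisfies $w_0(N_p)\le(1+\delta)z/(M-1)$, and then
$$c(\operatorname{conn}(S_p))\le(1+\delta)z+\lambda w_0(N_p)\le(1+\delta)^3\,\mathrm{OPT}.$$
We choose $\delta$ with $(1+\delta)^3\le1+\varepsilon$ and return the best of the sets $S_p$. $\square$

If $\mathcal U$ is symmetric about $w_0$, then $2w_0-w\ge0$ for all $w\in\mathcal U$, so $\lambda=2$ is valid. This covers interval, Gamma, and ellipsoidal uncertainty in the non-negative orthant, with arbitrary correlations in the ellipsoidal case. For a finite set, $\lambda=|\mathcal U|$ is valid.

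**Remark 1** Suppose that a target $v$ is given and that some set $S^*$ of at most $K$ nodes disconnects weight at least $v$ in every scenario. Accept a box if $w(Z(\sigma_B))\le(1+\delta)(w(\Pi)-v)$ for all $w\in\mathcal U$. One oracle call tests this, and a violating scenario satisfies the inequality needed in Lemma 4. The algorithm then finds at most $\alpha^*(\beta)K$ nodes that leave weight at most $(\beta+\varepsilon)(w(\Pi)-v)$ connected in each scenario $w$.

## 4 Lower Bounds

Fix $\beta>1$ and $1\le\alpha<\alpha^*=\alpha^*(\beta)$. Choose a rational $\beta'>\beta$ so close to $\beta$ that (1) gives the same $r$ and $q$. Let $\eta'$ be its value of $\eta$, and put
$$g=1-\frac1{\beta'}=\frac1{r+\eta'},\qquad \mu=\frac12\Big(\frac1\beta-\frac1{\beta'}\Big).$$
Choose an integer $T\ge3$ so large that
$$\tau:=\alpha^*T^2-3(r+1)T>\alpha T^2,$$
and let $\gamma=1-\alpha T^2/\tau>0$. All these numbers depend only on $\alpha$ and $\beta$.

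### 4.1 The Instances

Let $N>3\tau$ be an integer and $[N]=\{1,\dots,N\}$. The *gadget* has $T$ disjoint cliques, called *hubs*, of $(r+1)T^2+2$ nodes each. For every ordered pair $(a,b)$ of distinct hubs, it has a path $v_{ab}^1,\dots,v_{ab}^N$. The first node of this path is adjacent to all of $a$, and the last node to all of $b$. For $\theta\in[N]$, let
$$R_\theta=\{v_{ab}^\theta: a\ne b\}.$$
This set has $T(T-1)$ nodes and separates all hubs from each other.

A node set $A$ of the gadget is *small* if $|A|<\tau$. A small set leaves at least two nodes of each hub. Let $L(A)$ be the set of all $\theta\in[N]$ such that $|\theta-i|\le1$ for some $v_{ab}^i\in A$. Then $|L(A)|\le3\tau$.

**Lemma 7** *For every small set $A$, there is a probability vector $w_A$ supported on $\operatorname{conn}(A)$ such that $w_A(\operatorname{conn}(R_\theta))\le1/\beta'$ for all $\theta\in[N]\setminus L(A)$.*

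**Proof** Suppose not. By the minimax theorem, there is a random $\theta\in[N]\setminus L(A)$ such that every pair in $\operatorname{conn}(A)$ is disconnected by $R_\theta$ with probability at most $g$. We show that $|A|\ge\tau$.

Let $m_{ab}$ be the number of nodes of $A$ on the path $(a,b)$. We have $m_{ab}\ge1$, since otherwise $\operatorname{conn}(A)$ would contain a pair from two different hubs. Let $x_{ab}$ be the probability that $\theta$ is below the first position of $A$ on this path. Let $y_{ab}$ be the probability that it is above the last position.

For consecutive positions $i<i'$ of $A$ on the path, we have $\Pr[i<\theta<i']\le g$. Indeed, if this event is possible, then $v_{ab}^{i+1}$ and $v_{ab}^{i'-1}$ are distinct because $\theta\notin L(A)$. They form a pair in $\operatorname{conn}(A)$, and the event disconnects them. Therefore
$$1\le x_{ab}+(m_{ab}-1)g+y_{ab}.\tag{3}$$

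Next let $a,b,b'$ be distinct hubs. Take the node just before the first node of $A$ on $(a,b)$, and the node just after the last node of $A$ on $(b',a)$. Where these fall into the hub $a$, use distinct surviving nodes of it. The two nodes form a pair in $\operatorname{conn}(A)$.

After deleting $R_\theta$, the first node is connected to $b$ in the event counted by $x_{ab}$, and to $a$ otherwise. The second is connected to $b'$ in the event counted by $y_{b'a}$, and to $a$ otherwise. So either event disconnects the pair. The events are an initial and a final segment of $[N]$, and their union has probability $\min\{1,x_{ab}+y_{b'a}\}$. As $g<1$, we get
$$x_{ab}+y_{b'a}\le g.\tag{4}$$

For each hub $a$, choose a hub $b(a)$ maximizing $x_{ab}$, and put $u_a=x_{a\,b(a)}/g$. Call the at most $T$ pairs $\{a,b(a)\}$ *exceptional*. For any other pair $\{a,b\}$ we have $x_{ab}\le gu_a$, and (4) gives $y_{ab}\le g(1-u_b)$. Substituting into (3), and arguing symmetrically for $(b,a)$, we obtain
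$$m_{ab}\ge r+\eta'+u_b-u_a,\qquad m_{ba}\ge r+\eta'+u_a-u_b.\tag{5}$$

By integrality, $m_{ab}+m_{ba}\ge2r+1$. Call a non-exceptional pair *light* if equality holds. For a light pair, the integer $j=m_{ab}-r$ satisfies
$$j-1+\eta'\le u_b-u_a\le j-\eta'$$
by (5). Thus $u_a$ and $u_b$ have distance at least $\eta'$ on the circle $\mathbb R/\mathbb Z$. Since $(q+1)\eta'>1$, the light pairs contain no clique on $q+1$ hubs. By the theorem of Turán (1941), there are at most $(1-1/q)T^2/2$ light pairs. Hence
$$|A|\ge(2r+2)\left(\binom T2-T\right)-\Big(1-\frac1q\Big)\frac{T^2}2=\alpha^*T^2-3(r+1)T=\tau,$$
a contradiction. $\square$

The vector $w_A$ can be computed by linear programming, and we fix one for each $A$.

Let $G$ consist of $k$ disjoint copies of the gadget, and let $K=kT(T-1)$. The treewidth of $G$ is bounded in terms of $\alpha$ and $\beta$, since removing the hubs of a copy leaves only paths. For $\boldsymbol\theta\in[N]^k$, let $R_{\boldsymbol\theta}$ be the set of $K$ nodes that equals $R_{\theta_j}$ in the $j$-th copy.

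A *$J$-mixture* is a scenario obtained by choosing $J$ distinct copies, choosing a small set $A_j$ in each chosen copy $j$, and averaging the vectors $w_{A_j}$. A chosen copy is *hit* by $\boldsymbol\theta$ if $\theta_j\in L(A_j)$. Mixtures have two properties.

**(M1)** If at most $\mu J$ chosen copies are hit, then $w(\operatorname{conn}(R_{\boldsymbol\theta}))\le1/\beta'+\mu<1/\beta$.

**(M2)** If $|S|\le\alpha K$, then the restriction of $S$ is small in at least $\gamma k$ copies. Any $J$ of these restrictions define a mixture with $w(\operatorname{conn}(S))=1$.

Property (M1) follows from Lemma 7. For (M2), at most $\alpha K/\tau\le(1-\gamma)k$ restrictions are not small, and each $w_A$ is supported on $\operatorname{conn}(A)$.

### 4.2 Uncertainty Given by an Oracle

**Theorem 3** *Let $\beta>1$ and $1\le\alpha<\alpha^*(\beta)$. There is a constant $\zeta>0$ such that, for infinitely many $K$ and for each of them arbitrarily large $n$, every $(\alpha,\beta)$-approximation makes at least $n^{\zeta K}$ oracle calls in the worst case. This holds regardless of its running time.*

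**Proof** Let $J=\lceil\gamma k\rceil$, and let $\mathcal U_0$ consist of the zero vector and all $J$-mixtures. Draw $\boldsymbol\theta$ uniformly from $[N]^k$ and define
$$\mathcal U_{\boldsymbol\theta}=\{w\in\mathcal U_0: w(\operatorname{conn}(R_{\boldsymbol\theta}))<1/\beta\}.$$
This set is finite, and its instance has $\mathrm{OPT}<1/\beta$. By (M1) and a union bound over the sets of hit copies, a fixed member of $\mathcal U_0$ lies outside $\mathcal U_{\boldsymbol\theta}$ with probability at most
$$p_0=2^J(3\tau/N)^{\mu J}.$$
All oracles break ties according to one fixed order of $\mathcal U_0$.

Suppose that an algorithm makes at most $Q$ calls on every instance with graph $G$ and budget $K$. Fix its random bits and run it on $\mathcal U_0$. Record the oracle answers. If its output $S$ has at most $\alpha K$ nodes, also record a mixture with $w(\operatorname{conn}(S))=1$, which exists by (M2).

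The recorded scenarios do not depend on $\boldsymbol\theta$. With probability at least $1-(Q+1)p_0$, they all belong to $\mathcal U_{\boldsymbol\theta}$. The run on $\mathcal U_{\boldsymbol\theta}$ is then identical. Its output is either too large or has worst-case weight at least $1>\beta\,\mathrm{OPT}$.

Averaging over the random bits gives $(Q+1)p_0\ge2/3$. Since $n=O(kN)$, this implies $Q\ge n^{\mu J/2}$ once $N$ is large in terms of $k$. As $J\ge\gamma K/T^2$, we may take $\zeta=\mu\gamma/(2T^2)$. $\square$

### 4.3 Scenario Based Uncertainty

The threshold does not change when the algorithm sees all scenarios. Randomized Gap-ETH asserts that, for some constants $\delta_0,\varepsilon_0>0$, no randomized algorithm with running time $O(2^{\delta_0\nu})$ distinguishes satisfiable 3-CNF formulas with $\nu$ variables and $O(\nu)$ clauses from those in which no assignment satisfies a $1-\varepsilon_0$ fraction of the clauses.

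We use the following result of Chalermsook et al. (2020). Under this hypothesis, for every constant $e$ there is an integer $\rho$ such that, for every fixed $k\ge\rho$, no randomized $O(N^e)$-time algorithm distinguishes $N$-node graphs with a $k$-clique from those without a $\rho$-clique.

**Theorem 4** *Assume randomized Gap-ETH, and let $\beta>1$ and $1\le\alpha<\alpha^*(\beta)$. Then [RCNP] with an explicitly listed finite set $\mathcal U$ has no $(\alpha,\beta)$-approximation whose running time is $f(K)$ times a polynomial in the input size.*

**Proof** Let $\Gamma$ be a graph with node set $[N]$. Put $\Lambda=\lceil3\tau\rceil$ and $J=\lceil\Lambda/\mu\rceil$. For each small set $A$, fix a list $\ell_1(A),\dots,\ell_\Lambda(A)$ of elements of $[N]$ that includes all of $L(A)$.

Let $\mathcal U$ consist of the zero vector and those $J$-mixtures for which, for every $p\le\Lambda$, no two of the nodes $\ell_p(A_j)$ are adjacent in $\Gamma$. Equal nodes count as non-adjacent. For fixed $k$, the instance is built in time polynomial in $N$, with an exponent that depends only on $\alpha$ and $\beta$.

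Suppose that $\theta_1,\dots,\theta_k$ form a clique in $\Gamma$. For any mixture in $\mathcal U$ and any $p$, at most one chosen copy satisfies $\theta_j=\ell_p(A_j)$. Thus at most $\Lambda\le\mu J$ chosen copies are hit, and (M1) gives $\mathrm{OPT}<1/\beta$.

Suppose now that $\Gamma$ has no $\rho$-clique, and let $|S|\le\alpha K$. Consider the at least $\gamma k$ copies in which the restriction $A_j$ of $S$ is small. Color a pair $\{j,j'\}$ of them with the least $p$ for which $\ell_p(A_j)$ and $\ell_p(A_{j'})$ are adjacent, and with $0$ if there is no such $p$.

If $k$ is large enough in terms of $\rho$, Ramsey's theorem gives a monochromatic set of $\max\{\rho,J\}$ copies. Its color is $0$, since any other color would give a $\rho$-clique. Any $J$ of these copies define a mixture in $\mathcal U$, and $c(\operatorname{conn}(S))\ge1$ by (M2).

An $(\alpha,\beta)$-approximation therefore distinguishes the two cases: we check whether it returns at most $\alpha K$ nodes with worst-case weight below $1$. For fixed $k$ this takes time $O(N^e)$, where $e$ depends on neither $\rho$ nor $k$. This contradicts the result quoted above. $\square$

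## 5 Conclusion

For min-max critical node selection with arbitrary non-negative uncertainty, the function $\alpha^*$ gives the exact boundary between the constant guarantees that fixed-parameter algorithms can and cannot achieve. The lower bound is unconditional for oracles and rests on randomized Gap-ETH for explicit scenarios. In both cases it holds on graphs of bounded treewidth.

The shape of the uncertainty set thus matters in the worst case. With $2K$ nodes, ellipsoids in the non-negative orthant admit every ratio above $1$, whereas general sets admit no ratio below $2$. We leave open whether the algorithm can be derandomized, whether the $\varepsilon$ is needed at the jumps of $\alpha^*$, and which ratio, as a function of $K$, is optimal for $\alpha\le3/2$.

## References

F. Abbasi, S. Banerjee, J. Byrka, P. Chalermsook, A. Gadekar, K. Khodamoradi, D. Marx, R. Sharma, and J. Spoerhase. Parameterized approximation schemes for clustering with general norm objectives. In *Proceedings of FOCS*, 2023. arXiv:2304.03146.

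B. Addis, M. Di Summa, and A. Grosso. Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth. *Discrete Applied Mathematics*, 161(16–17):2349–2360, 2013.

A. Arulselvan, C. W. Commander, L. Elefteriadou, and P. M. Pardalos. Detecting critical nodes in sparse graphs. *Computers & Operations Research*, 36(7):2193–2200, 2009.

N. Bousquet, J. Daligault, and S. Thomassé. Multicut is FPT. *SIAM Journal on Computing*, 47(1):166–207, 2018.

P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-Exponential Time Hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more. *SIAM Journal on Computing*, 49(4):772–810, 2020. arXiv:1708.04218.

H. Chu, Y. Liu, D. Lokshtanov, J. Peng, K. Tian, and M. Xiao. Faster parameterized vertex multicut. arXiv:2602.13981, 2026.

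P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

N. Fan and P. M. Pardalos. Robust optimization of graph partitioning and critical node detection in analyzing networks. In *Combinatorial Optimization and Applications*, LNCS 6508, pages 170–183. Springer, 2010.

U. Feige and M. Mahdian. Finding small balanced separators. In *Proceedings of STOC*, pages 375–384, 2006.

N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.

D. Hermelin, M. Kaspi, C. Komusiewicz, and B. Navon. Parameterized complexity of critical node cuts. *Theoretical Computer Science*, 651:62–75, 2016.

E. J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström. Flow-augmentation II: Undirected graphs. *ACM Transactions on Algorithms*, 20(2), 2024.

D. Knop, N. Melissinos, and M. Vasilakis. Parameterized critical node cut revisited. arXiv:2506.23363, 2025.

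D. Marx, B. O'Sullivan, and I. Razgon. Finding small separators in linear time via treewidth reduction. *ACM Transactions on Algorithms*, 9(4), 2013.

D. Marx and I. Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. *SIAM Journal on Computing*, 43(2):355–388, 2014.

J. Naoum-Sawaya and C. Buchheim. Robust critical node selection by Benders decomposition. *INFORMS Journal on Computing*, 28(1):162–174, 2016.

Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6):1715–1737, 2011.

P. Turán. On an extremal problem in graph theory (in Hungarian). *Matematikai és Fizikai Lapok*, 48:436–452, 1941.

M. Ventresca and D. Aleman. A region growing algorithm for detecting critical nodes. In *Combinatorial Optimization and Applications*, LNCS 8881. Springer, 2014.
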